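# Partial Credit without a Perfect Policy: A Square-Root Threshold for the Group Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Crediting intermediate reasoning points can turn an exponentially small learning signal into a polynomial one. It also preserves the optimal policy, provided that some policy always succeeds. We ask whether both properties survive when the best available policy succeeds with probability only $1/H$. We show that in the reasoning-graph model, with log-concave step probabilities bounded away from zero, the answer depends on the number $N$ of rollouts in a group, and that **the threshold is $N=\Theta(\sqrt H)$**. Below it, every advantage rule either pushes some poor policy away from the optimum or has a signal-to-noise ratio exponentially small in the height of the graph. Above it, on tall graphs, the best ratio is $\exp(-\Theta(H/N))$ up to polynomial factors, so the horizon leaves the exponent. An explicit rule attains this rate and reaches a $1-\epsilon$ fraction of the best success probability from any initialization.

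## 1 Introduction

When a language model is rewarded only for its final answer, it learns only from rollouts in which every step is right. Such rollouts become exponentially rare as tasks grow. Fu et al. [1] address this with *progressive point matching* (PPM), which arranges intermediate results in a *reasoning graph* and rewards each one that a rollout reaches. They prove that PPM improves the signal-to-noise ratio (SNR) of the policy gradient exponentially. They also prove that it has the same optimal policies as the outcome reward.

The second guarantee assumes a policy that reaches the goal almost surely. A model with shared parameters may instead have to trade accuracy on one step against accuracy on another. PPM then favors the steps that it reaches often. In Example 4.1, this holds it at success probability $2^{-n}$ on a task where $1/28$ is attainable.

Can some other way of assigning credit be both fast and faithful to the outcome? We consider every rule that computes advantages from the points reached by a group of $N$ rollouts. Suppose that the best policy succeeds with probability at least $1/H$, and that the longest chain of prerequisites has $h$ points. For large $h$, Theorem 5.1 determines the best SNR that a rule can guarantee in the direction of the optimum:

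| Group size | Best guaranteed SNR |
|---|---|
| $N\le c\sqrt H$ | $\exp(-\tilde\Theta(h))$ |
| $N\ge C\sqrt H$ | $\exp(-\Theta(H/N))$ |

The table omits polynomial prefactors, and $\tilde\Theta$ hides powers of $\log H$. Once $H$ exceeds an absolute constant, no reward computed from a single trajectory has both properties. The group size that restores them is set by the success rate of the *best* policy, even when the current policy is exponentially worse.

The threshold comes from polynomial approximation. The weight that a rule puts on a point is a polynomial of degree $N$ in the probability of arriving there, and it vanishes at zero. To compete with a policy of success rate $1/H$, the rule must give comparable weight to points reached with probabilities $1$ and $1/H$. A bounded polynomial can rise that quickly only if $N^2\gtrsim H$. A smaller group has to compensate by inflating its advantages along the chain, and the inflation becomes variance.

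## 2 Related Work

**Bias of partial credit.** Potential shaping preserves optimal policies [2], but leaves the expected policy gradient unchanged [3]. Skalse et al. [4] show that proxy rewards can rarely preserve the ordering of all policies. Li et al. [5] quantify the bias floor of a fixed process reward model, including under policy constraints. We optimize over all group-level rules, whose expected updates need not be gradients of any objective, and determine the variance needed to control the bias.

**Policy gradients at long horizons.** Outcome gradients can vanish exponentially on chains [6]. Besides [1], the closest positive result is due to Mousavi-Hosseini and Erdogdu [7], who obtain polynomial horizon dependence for linear autoregressive policies with process rewards. They assume a margin, which makes nearly perfect policies available. The analysis of binary rewards by He et al. [8] also assumes one. Our guarantee holds for any value of the best success probability. Unlike [7], we sample only on-policy and assume a floor on each step's success probability.

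**Polynomial methods.** Davis and Recht [9] express the objectives of binary-reward advantage rules through Bernstein polynomials. They and Tajwar et al. [10] analyze normalization by the number of successes, which the latter develop into MaxRL. The simplest case of our rule applies that normalization at each point. Square-root savings from Chebyshev polynomials are classical [11], and Wu and Yang [12] use these polynomials to estimate rare symbols.

Our lower bound adapts two ideas from the study of perceptrons. One is Beigel's blockwise doubling argument [13], and the other is a Markov inequality that accounts for coefficient size, as in Servedio, Tan and Thaler [14]. These techniques force large weights, which alone does not bound a scale-free quantity such as the SNR. Lemma A.6 supplies that step.

## 3 Preliminaries

**Reasoning graphs.** We use the model of [1, Appendix A], allowing success probabilities to vary across points and policies. A reasoning graph is a directed acyclic graph on points $1,\dots,n$, numbered topologically. Let $P_v$ consist of $v$ and its ancestors. The *height* $h$ is the largest number of points on a directed path.

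Parameters $\theta$ lie in a compact convex Euclidean set $\Theta$ of diameter at most $1$. At turn $v$, a rollout produces a correctness bit $B_v$ and a score $z_v=\nabla_\theta\log\pi_\theta(\text{action at turn }v)$. The pairs $(B_v,z_v)$ are independent, with
$$\mathbb P(B_v=1)=p_v(\theta),\qquad \mathbb E[z_v]=0,\qquad \mathbb E[B_vz_v]=\nabla p_v(\theta).$$
Point $v$ is *reached* if $I_v=\prod_{u\in P_v}B_u$ equals $1$, and we write $q_v=\mathbb E[I_v]$. The goal requires all points, so the success probability is $J(\theta)=\prod_vp_v(\theta)$. Let $\theta^*$ be a maximizer and $J^*=J(\theta^*)$.

**Admissible tasks.** Fix $H\ge2$, a constant $\beta\in(0,1/9]$, and $D\ge2+3\log(n+1)$. A task is *admissible* if:

1. each $\log p_v$ is differentiable and concave on $\Theta$;
2. $p_v\ge\beta$ and $\|z_v\|\le D$ throughout $\Theta$;
3. $J^*\ge1/H$.

The first condition holds for linear softmax policies with one correct string per point. It ensures that the outcome objective has no spurious local maxima. The floor $\beta$ replaces the fixed step probability of [1]. Logarithms are natural, and $L=\log_2H$.

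**Credit rules.** Draw $N$ independent rollouts, indexed by $i$. A *credit rule* is any function from the matrix $(I_{i,v})$ to real advantages $(A_{i,v})$. It may depend on the graph and on $H,\beta,D$. Its update is
$$\hat g=\sum_{i=1}^N\sum_{v=1}^nA_{i,v}z_{i,v}.$$
This includes outcome rewards, both versions of PPM, and their combinations with group baselines, filtering, or the normalization of GRPO [15].

**Signal toward the optimum.** Let $Y=\langle\hat g,\theta^*-\theta\rangle$ and $\mathrm{SNR}(Y)=\mathbb E[Y]/\sqrt{\mathrm{Var}(Y)}$, with $0/0=0$. We keep the sign, so an update that points away from $\theta^*$ has negative SNR. For a given graph, define
$$\mathrm{SNR}^*=\min\Big\{1,\ \sup_{\text{rules}}\ \inf\ \mathrm{SNR}(Y)\Big\},$$
where the infimum is over admissible tasks and parameters with $J(\theta)\le J^*/2$.

## 4 Rewarding Partial Progress via Fejér Credit

We seek a rule with two properties:

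1. At every poor policy, the signal is at least inverse-polynomial in the horizon.
2. Training approaches $J^*$ even when $J^*<1$.

PPM lacks the second property.

**Example 4.1.** On the chain $1\to\cdots\to n$, take binary actions with $p_v(\theta)=1/(1+e^{-a_v\theta})$ for $\theta\in[0,1]$. Set $a_1=a_2=-1$ and $a_{2+j}=2\log(j+1)$. Then
$$J(1)\ge(1+e)^{-2}\prod_{k\ge2}(1-k^{-2})=\tfrac12(1+e)^{-2}>\tfrac1{28}.$$
At $\theta=0$ every $p_v$ equals $1/2$. Omitting a factor $1/n$, the expected update of segment-level PPM is $\sum_va_v2^{-v-1}$, and that of trajectory-level PPM is $\sum_va_v(2^{-v}-2^{-n-1})$. Since $\log(j+1)\le j\log2$,
$$\sum_va_v2^{-v}\le-\tfrac34+\log2<0.$$
For large $n$ both updates are negative, even after adding the outcome gradient $2^{-n-1}\sum_va_v$. Projected ascent on the expected update stays at $J=2^{-n}$.

**Weighting the points.** Write $\ell_v=\log(1/p_v)$. If $\mathbb E[\hat g]=\sum_vc_v\nabla\log p_v(\theta)$ with $c_v\ge0$, then concavity gives, for any $\theta^\circ\in\Theta$,
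$$\mathbb E\langle\hat g,\theta^\circ-\theta\rangle\ge\sum_vc_v\big(\ell_v(\theta)-\ell_v(\theta^\circ)\big).\tag{1}$$
The outcome gradient has equal weights, whereas segment-level PPM has $c_v\propto q_v$. We will make $c_v$ close to $1$ whenever $q_v\gtrsim1/H$. For integers $0\le k\le m$, define
$$\psi_m(k)=1-\frac{\binom m{k+1}+(-1)^k\binom{2m}{2k+2}}{2m^2\binom mk}.$$
Then $\psi_m(0)=0$ and $|\psi_m|\le4^m$. For instance, $\psi_1=(0,1)$ and $\psi_4=(0,\frac32,\frac56,1,1)$.

> **Algorithm 1: Fejér credit** (with $m$ blocks of size $b$)
>
> Repeat:
> 1. Sample $mb$ rollouts and split them into $m$ blocks of size $b$.
> 2. For each point $v$, count the rollouts $R_v$ that reach it and the blocks $K_v$ containing such a rollout.
> 3. Set $A_{i,v}=\psi_m(K_v)\,I_{i,v}/R_v$, or $0$ if $R_v=0$.
> 4. Update $\theta\leftarrow\mathrm{Proj}_\Theta(\theta+\eta\hat g)$.

**Proposition 4.2.** *Let $\epsilon\in(0,1)$, $M=eH/(\beta\epsilon)$ and $N\ge\sqrt{2M}$. Take $m=\lceil2M/N\rceil$ and $b=\lfloor N/m\rfloor$. On any admissible task, Fejér credit satisfies $\|\hat g\|\le4^mnD$ and*
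$$\mathbb E\langle\hat g,\theta^\circ-\theta\rangle\ge1-\frac{J(\theta)}{J(\theta^\circ)}-\epsilon\tag{2}$$
*for every $\theta$ and every $\theta^\circ$ with $J(\theta^\circ)\ge1/H$.*

*Proof.* The norm bound follows from $\sum_i|A_{i,v}|\le4^m$. Since $m\le N$, we have $b\ge N/(2m)$ and hence $m^2b\ge M$.

Conditional on all correctness bits, a score with $I_{i,v}=1$ has mean $\nabla\log p_v$. So (1) applies with $c_v=\mathbb E[\psi_m(K_v)]$, once we check that $c_v\geq0$. Here $K_v$ is binomial with parameters $m$ and $y=1-(1-q_v)^b$. Write $y=\sin^2x$. Expanding $\cos2mx=\mathrm{Re}(\cos x+i\sin x)^{2m}$ gives
$$2\sin^2mx=\sum_{j=1}^m\Big[\binom mj-(-1)^j\binom{2m}{2j}\Big]y^j(1-y)^{m-j}.$$
Multiplying by $(1-y)/(2m^2y)$ and putting $j=k+1$ yields
$$1-c_v=(1-y)\,\frac{\sin^2mx}{m^2\sin^2x}.$$
The last factor is the normalized Fejér kernel, which lies in $[0,1]$. Also $(1-y)/y\le1/(bq_v)$. Therefore
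$$0\le1-c_v\le\min\Big\{1,\frac1{Mq_v}\Big\}.$$

Let $S_v=\sum_{u\le v}\ell_u(\theta)$. For $t\in[S_{v-1},S_v]$ we have $q_v\ge e^{-S_v}\ge\beta e^{-t}$. Thus, for any $S\in[0,S_n]$,
$$\sum_vc_v\ell_v(\theta)\ge\int_0^S\Big(1-\frac{e^t}{\beta M}\Big)dt\ge S-\frac{e^S}{\beta M}.$$
Choose $S=\min\{\log(1/J(\theta)),\log(e/J(\theta^\circ))\}$, so that $e^S/(\beta M)\le\epsilon$. Since $c_v\le1$, we also have $\sum_vc_v\ell_v(\theta^\circ)\le\log(1/J(\theta^\circ))$. The right side of (1) is then at least
$$\min\Big\{1,\log\frac{J(\theta^\circ)}{J(\theta)}\Big\}-\epsilon\ge1-\frac{J(\theta)}{J(\theta^\circ)}-\epsilon.\qquad\square$$

**Corollary 4.3.** *Run Algorithm 1 with these parameters from any $\theta_1$, for $T\ge(4^mnD/\epsilon)^2$ steps of size $\eta=1/(4^mnD\sqrt T)$. Then*
$$\frac1T\sum_{t=1}^T\mathbb E[J(\theta_t)]\ge(1-2\epsilon)J^*.$$

*Proof.* We use the standard online gradient argument [16]. Projection does not increase the distance to $\theta^*$, so telescoping the squared distances gives
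$$\sum_t\langle\hat g_t,\theta^*-\theta_t\rangle\le\frac1{2\eta}+\frac\eta2\sum_t\|\hat g_t\|^2\le4^mnD\sqrt T\le\epsilon T.$$
Take expectations and apply (2). $\square$

The prompt may change at every step. If a fixed $\theta^\circ$ succeeds with probability at least $1/H$ on each prompt, the same proof gives $\frac1T\sum_t\mathbb E[J_t(\theta_t)/J_t(\theta^\circ)]\ge1-2\epsilon$.

## 5 Scaling with Group Size and Horizon

### 5.1 Can any rule work with smaller groups?

Our main result shows that Fejér credit has the optimal threshold and the optimal exponent, up to constants depending on $\beta$.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following holds for every reasoning graph of height $h>16NL^2$.*

*(a) If $N\le\sqrt H/100$, then*
$$\frac{(eH)^{-h/\beta}}{3nD\log(eH)}\ \le\ \mathrm{SNR}^*\ \le\ h\sqrt N\,\exp\Big(-\frac h{32L^2}\Big).$$

*(b) If $N\ge5\sqrt{H/\beta}$, then*
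$$\frac1{16nD}\exp\Big(-\frac{31H}{\beta N}\Big)\ \le\ \mathrm{SNR}^*\ \le\ h\sqrt N\,\exp\Big(-\frac{cH}N\Big).$$

*The left inequalities hold at every height. The right inequalities hold even for linear softmax policies with one scalar parameter.*

The proof is in Appendix A. Averaging $k$ independent groups multiplies the SNR by only $\sqrt k$. For fixed $H$, matching one group above the threshold on a chain therefore takes exponentially many groups below it.

Part (a) also identifies the feature of the graph that matters. Multi-Countdown [1] has height $1$, so a suitable single-rollout rule has SNR inverse-polynomial in $n$. Matrix Manipulation has height $n$, so every rule below the threshold has exponentially small worst-case SNR.

### 5.2 Does a small group slow down training itself?

For bounded advantages, the obstruction remains after sampling noise is removed.

**Proposition 5.2.** *Let $N\le\sqrt H/100$ and $h\ge2L$. For every rule with $|A_{i,v}|\le1$, there is an admissible task with $\Theta=[0,1]$ on which the projected flow $\dot\theta=\mathbb E[\hat g]$, started at $0$, satisfies $J(\theta)\le J^*/2$ at least until time*
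$$\frac{2^{h/(2L)}}{6h^{5/2}\sqrt N}.$$

### 5.3 When is the simplest rule enough?

If $N\ge2eH/(\beta\epsilon)$, then $m=1$ and Algorithm 1 becomes $A_{i,v}=I_{i,v}/R_v$. Each point has one unit of credit, shared equally among the rollouts that reach it. Corollary 4.3 then needs $O(Hn^2D^2/(\beta\epsilon^3))$ rollouts in total. Shrinking the group toward $\sqrt H$ costs a factor $\exp(O(H/N))$, and Theorem 5.1(b) shows that every rule pays an exponent of this order in its SNR.

## 6 Discussion

Without a perfect policy, the design of a per-trajectory reward cannot secure both speed and fidelity to the outcome. Comparing rollouts within a group can, once the group has order $\sqrt{1/J^*}$ members.

**Limitations.** The results are theoretical, and their constants are not optimized. The convergence guarantee uses independent turns, log-concavity and the floor $\beta$. The lower bounds are worst-case over tasks and current policies, and they apply to credit rules as defined in Section 3. They do not cover methods that remember earlier groups, restart from prefixes, or grade steps whose prerequisites failed.

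**Future work.** The exponents in Theorem 5.1(a) differ by a factor of order $\log^3H$, and the constant in the threshold is open. It would also be useful to test per-point normalization in language model training, since it needs no judge calls beyond those of PPM.

## A Group Size as Polynomial Degree

Theorem 5.1 follows from Proposition 4.2 and the next two propositions. For $s\in(0,1]$, define
$$k=1+\big\lfloor\log(\sqrt N/s)\big\rfloor,\qquad\Lambda=\min\{2N^2,\ 1000kN\}.\tag{3}$$
For $s=0$, set $k=\infty$ and $\Lambda=2N^2$.

**Proposition A.1.** *On every reasoning graph, some single-rollout rule has worst-case SNR at least $(eH)^{-h/\beta}/(3nD\log(eH))$.*

**Proposition A.2.** *Suppose that a rule has worst-case SNR at least $s\in(0,1]$. If $H\ge5000\Lambda$ and $h>16NL^2$, then $s\le h\sqrt N\,e^{-h/(32L^2)}$.*

The proof of Proposition A.2 has three parts. A rule must weight rarely reached points about as heavily as common ones (Lemma A.3). When $\Lambda\ll H$, this forces its advantages to vary exponentially in size across policies (Lemma A.5). A rule with good SNR cannot vary that much (Lemma A.6).

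### A.1 SNR via a single rollout

*Proof of Proposition A.1.* The *level* of $v$ is the number of points on the longest path ending at $v$. Let $G_j$ indicate that all points of level at most $j$ are reached, with $G_0=1$. Put $\rho=(eH)^{1/\beta}$ and $\alpha=2\log(eH)$. For $v$ of level $j$, set
$$A_v=\rho^{j-1}G_{j-1}I_v+\alpha\rho^hG_h.$$
Let $W_j=\rho^j\mathbb E[G_j]$ and $W=\max_jW_j\ge1$. Then $\mathbb E[\hat g]=\sum_v(c_v+\alpha W_h)\nabla\log p_v$, where $c_v=W_{j-1}p_v\le W$ on level $j$. When $J(\theta)\le J^*/2$, inequality (1) gives
$$\mathbb E[Y]\ge\sum_vc_v\ell_v(\theta)+\alpha W_h\log2-W\log H.$$
If $W=W_h$, the second term is at least $W\log(eH)$. Otherwise $W=W_{j-1}\ge W_j$ for some $j$. The losses $\ell_v(\theta)$ on level $j$ then sum to at least $\log\rho$, so the first term is at least $\beta W\log\rho=W\log(eH)$.

In both cases $\mathbb E[Y]\ge1$. Finally, $|Y|\le(1+\alpha)\rho^hnD\le3\log(eH)\rho^hnD$. $\square$

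### A.2 Test tasks

From here until the end of the proof of Proposition A.2, assume $H\ge5000\Lambda$ and $h\ge2L$. In particular, $H\ge10^4N$ and $L\ge10$.

Choose a longest path and relabel its points $1,\dots,h$. Give every other point a single, correct action, whose score is zero. The reached set is now determined by the *depth* $d\in\{0,\dots,h\}$ of the rollout along the path.

Describe the law of $d$ by its *profile* $q_v=\mathbb P(d\ge v)$, and put $p_v=q_v/q_{v-1}$. Let
$$\mathcal Q=\big\{q:\ q_0=1,\quad q_{v-1}/3\le q_v\le q_{v-1},\quad q_h\le1/(2H)\big\}.$$
This set is compact and convex. Mixing profiles corresponds to mixing laws of $d$.

For $q\in\mathcal Q$ and slopes $a_v\in[-1,3\log(h+1)]$, define a *test task* on $\Theta=[0,1]$. At turn $v$ the policy emits two independent tokens. The first is $B_v$, with
$$p_v(\theta)=\frac{p_ve^{a_v\theta}}{1-p_v+p_ve^{a_v\theta}}.$$
The second is a token $\zeta_v\in\{\pm1\}$, drawn with probability proportional to $e^{\theta\zeta_v}$, which does not affect correctness. The score is
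$$z_v=a_v(B_v-p_v(\theta))+\zeta_v-\tanh\theta.$$
Each $\log p_v(\theta)$ is concave, $p_v(\theta)\ge p_v/e\ge\beta$, and $|z_v|\le D$. If $J(1)\ge1/H$, the task is therefore admissible, with $J(0)\le J^*/2$ and $\theta^*>0$.

Fix a rule. With $I_{i,0}=1$, and with sums over path points only, define
$$X_v=\sum_iA_{i,v}(I_{i,v}-p_vI_{i,v-1}),\qquad\mu_v(q)=\mathbb E_q[X_v],$$
$$\|A\|^2=\sum_{i,v}A_{i,v}^2,\qquad V(q)=\mathbb E_q\|A\|^2.$$
When $I_{i,v-1}=0$, the advantages do not depend on $B_{i,v}$. Hence $\mathbb E[\hat g]=\sum_va_v\mu_v(q)$ at $\theta=0$. Conditioning on the correctness bits shows that $\mathrm{Var}(\hat g)\ge V(q)$ there.

Say that the rule *passes at level $s\ge0$* if
$$\sum_va_v\mu_v(q)\ge s\sqrt{V(q)}\quad\text{for every test task with }J(1)\ge1/H.\tag{4}$$
A rule with worst-case SNR at least $s>0$ passes at level $s$.

The slopes $a_v=\log(2h)$ are allowed in (4) for every $q\in\mathcal Q$. Indeed, they make every step's odds at least $h$ at $\theta=1$, so $J(1)\ge1/e$. It follows that a rule with positive worst-case SNR has $V>0$ throughout $\mathcal Q$.

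Let $w=w(q)$ be the last point with $q_w\ge6/H$. Then $1\le w<h$ and $q_w<18/H$. Measure the weight beyond $w$ by
$$\Gamma(q)=3\sum_{j=1}^{h-w}j\,|\mu_{w+j}(q)|.$$

**Lemma A.3.** *If the rule passes at level $s\geq0$, then $s\sqrt{V(q)}\le\Gamma(q)$ and $|\mu_u(q)|\le\Gamma(q)$ for all $q\in\mathcal Q$ and all $u$.*

*Proof.* The second claim is immediate for $u>w$. For $u\le w$, take $a_u=\pm1$, $a_{w+j}=3\log(j+1)$ for $j\ge1$, and all other slopes zero. At $\theta=1$, point $w+j$ has odds at least $(j+1)^3/2\ge(j+1)^2$. So
$$J(1)\ge\frac{q_w}e\prod_{j\ge1}\big(1-(j+1)^{-2}\big)=\frac{q_w}{2e}\ge\frac1H.$$
Applying (4) with both signs gives $\Gamma(q)\ge|\mu_u(q)|+s\sqrt{V(q)}$. $\square$

### A.3 Growth of the advantages along a chain

Let $X$ be a function of $N$ independent draws from $(1-t)\mathbb P_0+t\mathbb P_1$, where $\mathbb P_0,\mathbb P_1$ are laws on a finite set. Then $f(t)=\mathbb E_t[X]$ is a polynomial of degree at most $N$. Let $K$ count the draws taken from the component $\mathbb P_1$. For $\tau\in(0,1)$ and $\omega\in\mathbb C$,
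$$f(\omega)=\mathbb E_\tau\Big[X\Big(\frac\omega\tau\Big)^K\Big(\frac{1-\omega}{1-\tau}\Big)^{N-K}\Big].$$
By Cauchy–Schwarz,
$$|f(\omega)|^2\le\mathbb E_\tau[X^2]\Big(1+\frac{|\omega-\tau|^2}{\tau(1-\tau)}\Big)^N.\tag{5}$$

We also use Markov's inequality [17, Chapter 5]: a real polynomial $P$ of degree at most $r$ satisfies $\max_{[0,\tau]}|P'|\le(2r^2/\tau)\max_{[0,\tau]}|P|$. The next lemma is a second-moment counterpart of its refinement in [14].

**Lemma A.4.** *Let $k,\Lambda$ be as in (3), and let $0<\delta<1/\Lambda$. Suppose that $f(0)=0$ and $|f|\le F$ on $[\delta,1]$. If $k<\infty$, suppose also that $\mathbb E_t[X^2]\le e^{2k}F^2$ on $[\delta,1]$. Then $|f(t)|\le\Lambda Ft$ on $[0,\delta]$.*

*Proof.* Suppose that $P(0)=0$, $\deg P\le r$ and $2r^2\delta/\tau<1$. Unless $P=0$, Markov's inequality shows that $\max_{[0,\tau]}|P|$ is not attained in $[0,\delta]$. Hence
$$|P(t)|\le\frac{2r^2t}\tau\max_{[\delta,\tau]}|P|\qquad(0\le t\le\tau).\tag{6}$$
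If $\Lambda=2N^2$, apply (6) with $P=f$, $r=N$ and $\tau=1$.

Otherwise $\Lambda=1000kN$ and $k<N/500$. Put $\tau=k/N\in[\delta,1/2]$ and $r=15k$. On the circle $|\omega|=2\tau$, inequality (5) gives
$$|f(\omega)|\le e^kF(1+18\tau)^{N/2}\le e^{10k}F\le2^rF.$$
Let $P$ be the degree-$r$ Taylor polynomial of $f$ at $0$. For $0\le t\le\tau$, Cauchy's estimates give
$$|f(t)-P(t)|\le2^rF\sum_{i>r}\Big(\frac t{2\tau}\Big)^i\le\frac{Ft}\tau.$$
Thus $|P|\le2F$ on $[\delta,\tau]$. Since $2r^2/\tau=450kN$, inequality (6) applies and yields $|f(t)|\le(900kN+N/k)Ft\le\Lambda Ft$. $\square$

**Lemma A.5.** *Suppose that the rule passes at level $s\in[0,1]$, and let $V_{\max}=\max_{\mathcal Q}V$. Every profile with all $p_v\in[1/3,1/2]$ satisfies*
$$\Gamma(q)\le4\cdot2^{-h/(2L)}\sqrt{V_{\max}}.$$

*Proof.* Call $q\in\mathcal Q$ *fresh* if $p_v\le1/2$ for all $v>w(q)$. Define
$$\Phi=\sup_{q\text{ fresh}}2^{-w(q)/L}\,\Gamma(q).$$
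This is finite because the rule takes finitely many values. Fix a fresh $q$, write $w=w(q)$, and consider $u=w+j$ with $j\ge1$. Put $\delta=18/H$. Freshness gives
$$t_0:=q_{u-1}\le36\cdot2^{-j}/H\le\delta.$$

*Case 1: $u\le h/2$.* Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $d$ under $q$, conditioned on $d<u-1$ and on $d\ge u-1$ respectively. Let $q^t$ be the profile of $(1-t)\mathbb P_0+t\mathbb P_1$. Then $q^{t_0}=q$ and $q^t_{u-1}=t$. For $t>0$, the probabilities $p_v$ with $v\ge u$ are those of $q$.

The profile $q^1$ has $p_v=1$ for $v<u$ and $q^1_h\le2^{-h/2-1}\le1/(2H)$. So $q^1\in\mathcal Q$, and by convexity $q^t\in\mathcal Q$ for all $t\ge t_0$.

For $t\ge\delta$, we have $q^t_u\ge6/H$ and $q^t_{u-1+i}\le2^{-i}$. Therefore $u\le w(q^t)\le u+L$. In particular $q^t$ is fresh, and
$$\Gamma(q^t)\le F:=2\cdot2^{u/L}\Phi\qquad(\delta\le t\le1).$$

Now take $X=X_u$, so that $f(t)=\mu_u(q^t)$ for $t\ge t_0$. At $t=0$ no rollout reaches $u-1$, so $f(0)=0$. On $[\delta,1]$, Lemma A.3 gives $|f|\le F$. If $s>0$, it also gives
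$$\mathbb E_t[X^2]\le NV(q^t)\le NF^2/s^2\le e^{2k}F^2.$$
Lemma A.4 yields $|\mu_u(q)|\le\Lambda Ft_0$. Using $L\ge10$ and $H\ge5000\Lambda$,
$$2^{-w/L}|\mu_u(q)|\le\frac{72}{5000}\,2^{-0.9j}\,\Phi.$$

*Case 2: $u>h/2$.* Since $\mathbb E_q[(I_{i,u}-p_uI_{i,u-1})^2]\le t_0/4$, Cauchy–Schwarz and $H\ge10^4N$ give
$$|\mu_u(q)|\le\tfrac12\sqrt{Nt_0V(q)}\le0.03\cdot2^{-j/2}\sqrt{V_{\max}}.$$
As $w>h/2-j$, we obtain
$$2^{-w/L}|\mu_u(q)|\le0.03\cdot2^{-0.4j}\,2^{-h/(2L)}\sqrt{V_{\max}}.$$

Multiply these bounds by $3j$, sum over $j$, and take the supremum over fresh $q$. Since $\sum_jj2^{-0.9j}<2.5$ and $\sum_jj2^{-0.4j}<13$,
$$\Phi\le0.11\,\Phi+1.17\cdot2^{-h/(2L)}\sqrt{V_{\max}}.$$
Hence $\Phi\le2\cdot2^{-h/(2L)}\sqrt{V_{\max}}$. A profile with all $p_v\in[1/3,1/2]$ belongs to $\mathcal Q$, is fresh, and has $w\le L$. It therefore satisfies $\Gamma(q)\le2\Phi$. $\square$

### A.4 From growth to variance

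**Lemma A.6.** *Let $U\ge0$ be a function of $N$ independent draws from $(1-t)\mathbb P_0+t\mathbb P_1$. Suppose that $\kappa\ge N$ and $\mathbb E_t[U^2]\le e^\kappa\,\mathbb E_t[U]^2$ for all $t\in[0,1]$. Then*
$$\mathbb E_1[U^2]\le e^{10\kappa\log_2(2N)}\,\mathbb E_0[U^2].$$

*Proof.* Write $\nu(t)=\mathbb E_t[U^2]$. All draws come from $\mathbb P_1$ with probability $t^N$, so $\nu(1)\le e^\kappa\nu(e^{-\kappa/N})$.

For $t\in(0,1)$, inequality (5) with $\omega=t$ and $\tau=t^2$ gives $\mathbb E_t[U]^2\le2^N\nu(t^2)$. Hence $\nu(t)\le e^{2\kappa}\nu(t^2)$. Starting from $e^{-\kappa/N}$, we reach a value $t\le e^{-3\kappa}$ after $r=\lceil\log_2(3N)\rceil$ squarings.

For this value, $Nt\le e^{-\kappa}/4$ because $4N\le e^{2\kappa}$. Split according to whether any draw comes from $\mathbb P_1$, an event of probability at most $Nt$:
$$e^{-\kappa/2}\sqrt{\nu(t)}\le\mathbb E_t[U]\le\sqrt{\nu(0)}+\sqrt{Nt\,\nu(t)}.$$
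It follows that $\nu(t)\le4e^\kappa\nu(0)\le e^{3\kappa}\nu(0)$. Altogether $\nu(1)\le e^{(4+2r)\kappa}\nu(0)$, and $4+2r\le10\log_2(2N)$. $\square$

*Proof of Proposition A.2.* Apply (4) with $a_v=\log(2h)$, which is at most $\sqrt h$ since $h\ge20$. For every $q\in\mathcal Q$,
$$s\sqrt{V(q)}\le\sqrt h\;\mathbb E_q\sum_{i,v}|A_{i,v}|\le h\sqrt N\;\mathbb E_q\|A\|.$$
Let $\kappa=\max\{N,\log(Nh^2/s^2)\}$, and let $\bar q$ be the profile with all $p_v=1/2$. Since $\mathcal Q$ is convex, Lemma A.6 applies to $U=\|A\|$ on the segment from $\bar q$ to a maximizer of $V$. As $2N\le H$, it gives $V_{\max}\le e^{10\kappa L}V(\bar q)$. By Lemmas A.3 and A.5,
$$s^2V(\bar q)\le\Gamma(\bar q)^2\le16\cdot2^{-h/L}e^{10\kappa L}\,V(\bar q).$$
We have $V(\bar q)>0$ and $16/s^2\le e^\kappa$, so $2^{h/L}\le e^{11\kappa L}$. Therefore $\kappa\ge h/(16L^2)>N$. This forces $\log(Nh^2/s^2)\ge h/(16L^2)$, which is the claim. $\square$

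### A.5 Proofs of the main results

*Proof of Theorem 5.1.* The left inequality in (a) is Proposition A.1, applied to the first rollout of the group.

For the left inequality in (b), use Proposition 4.2 with $\epsilon=1/4$. Its hypothesis holds because $2M=8eH/\beta\le N^2$. When $J(\theta)\le J^*/2$, it gives $\mathbb E[Y]\ge1/4$ and $|Y|\le4^mnD$. Here $m\le1+8eH/(\beta N)$ and $8e\log4<31$.

For the right inequalities, let a rule have worst-case SNR at least $s\in(0,1]$. In (a), $5000\Lambda\le10^4N^2\le H$, so Proposition A.2 applies.

In (b), take $c=2\cdot10^{-7}$. If $k>cH/N$, then (3) gives $s\le e\sqrt N\,e^{-cH/N}$, which suffices because $h>e$. Otherwise $5000\Lambda\le5\cdot10^6kN\le H$, and Proposition A.2 gives $s\le h\sqrt N\,e^{-N/2}$. This also suffices, because $N\ge H/N$. $\square$

*Proof of Proposition 5.2.* Take $s=0$, so that $H\ge5000\Lambda$. If the rule does not pass at level $0$, some admissible test task has $\mathbb E[\hat g]<0$ at $\theta=0$. The projected flow then stays at $0$ forever.

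Otherwise, take the test task with $p_v=1/3$ and $a_v=\log(2h)$. For $\theta\le\theta_1:=\log2/\log(2h)$, all step probabilities on the path lie in $[1/3,1/2]$, and $J(\theta)\le2^{-h}\le J^*/2$. The expected update is $\log(2h)\sum_v\mu_v(q(\theta))$, where $q(\theta)$ is the current profile.

Since $V_{\max}\le Nh$, Lemmas A.3 and A.5 bound the absolute value of this update by
$$4h\log(2h)\sqrt{Nh}\;2^{-h/(2L)}.$$
Dividing $\theta_1$ by this speed and using $\log^2(2h)\le h$ gives the stated time. $\square$
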